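# The Probe Complexity of Model-Free Learning of Optimal Ergodic Policies in Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free resource allocator tries a few allocations in each fading block and observes the services delivered. We determine how many blocks it needs to reach a feasible and *globally* near-optimal ergodic policy in an $N$-user interference network whose gains, rate laws and fading distribution are all unknown. With a batch of $k$ probes per block, accuracy $\varepsilon$ and $\ell=\log(1/\varepsilon)$, the minimax number of blocks grows with network size as
$$N^{\Theta(\ell^2/(\ell+k))}.$$
The upper bound holds for all analytic rate laws. The lower bound already holds for Shannon rates and noiseless probes. For constant $k$ it also covers probes chosen sequentially, so no method that uses a fixed number of probes per block has complexity polynomial in $N$ and $1/\varepsilon$. In contrast, $\mathrm{poly}(1/\varepsilon)\log N$ Cauchy-perturbed probes per block recover the sample bound of policy search with a fully known model. This holds for arbitrary smooth rate laws and requires no convexity, sparsity or network geometry. For batch probing, the factor $\log N$ is optimal up to $\log\log N$.

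**Index Terms.** Wireless systems, stochastic resource allocation, zeroth-order optimization, interference networks, minimax complexity, linear sketching.

## I. Introduction and Problem Formulation

Consider $N$ users who choose normalized powers $p\in[0,1]^N$ in response to a fading state $H$ and receive services $f(p,H)\in\mathbb R^N$. Ergodic resource allocation [2] is the problem
$$\max_{x\in\mathcal X,\;p(\cdot)}\ g^o(x)\quad\text{subject to}\quad x\le \mathbb E\{f(p(H),H)\},\quad g(x)\ge 0. \tag{1}$$
The continuous utilities $g^o,g$ and the compact set $\mathcal X$ are known design choices. Given a parameterization $\phi(H,\theta)$, put $F(\theta)=\mathbb E\{f(\phi(H,\theta),H)\}$ and
$$\mathscr P_\phi(\varepsilon)=\max\{g^o(x):\ x+\varepsilon\mathbf 1\le F(\theta),\ g(x)\ge0,\ x\in\mathcal X,\ \theta\in\Theta\}. \tag{2}$$
This is the global optimum over the policy class when each user gives up $\varepsilon$ of its service. We take $\Theta$ finite; Remark 8 treats neural networks.

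Kalogerias, Eisen, Pappas and Ribeiro [1] proposed to solve such problems with no model of $f$. Their method combines Gaussian smoothing [5] with three system probes per fading state, and they showed that smoothing barely changes the dual value. Related methods use one probe [3] or perturb the allocation directly [4]. These works do not say how much probing it takes to *find* a near-optimal policy, or whether a few probes per state remain adequate as the network grows. We answer both questions.

The only structure we impose is that interference powers add:
$$f^i(p,H)=r^i\big(p_i,\langle w^i(H),p\rangle;H\big). \tag{3}$$
Here $w^i(H)$ is a probability vector with $w^i_i(H)=0$. The weights $w^i$ and the rate laws $r^i$ are unknown, and they may depend on $H$ in any measurable way. Each upper bound uses one of the following conditions, with $L\ge1$.

**Assumption 1 (Smooth Rate Laws).** Every $r^i(\cdot,\cdot;H)$ is $C^2$ on $[0,1]^2$. It and its partial derivatives of order at most two are bounded by $L$.

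**Assumption 2 (Analytic Rate Laws).** Every $r^i(\cdot,\cdot;H)$ extends holomorphically to $\Omega_\varrho^2$ with modulus at most $L$, where $\Omega_\varrho=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\varrho\}$.

The basic example is a *$\Gamma$-Shannon network*, $\Gamma\ge1$:
$$f^i(p,H)=\log\Big(1+\frac{G_{ii}(H)p_i}{1+\sum_{j\ne i}G_{ij}(H)p_j}\Big),\qquad G_{ii}\le\Gamma,\quad \sum_{j\neq i}G_{ij}\le\Gamma .$$
The map from the observed state to the nonnegative gains is unknown. Assumption 1 holds with $L=O(\Gamma^2)$, and Assumption 2 holds with $\varrho=1/(4\Gamma)$ and $L=3\Gamma$.

Learning takes place over $T\ge1$ blocks with i.i.d. states. In each block the learner sees $H$, chooses $k$ allocations, and observes the exact vector $f(\cdot,H)$ at each. Under *batch* probing, the $k$ allocations are chosen together, using $H$ and all earlier blocks. Under *sequential* probing, each may also depend on earlier answers in the same block.

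**Definition 1 (Learner).** An $(\varepsilon,\delta)$-learner for a class of networks outputs a vector $\hat x$ and a deterministic policy $\hat p$, not necessarily of the form $\phi(\cdot,\theta)$. For every network in the class for which (2) is feasible, with probability at least $1-\delta$, the pair $(\hat x,\hat p)$ is feasible for (1) and $g^o(\hat x)\ge\mathscr P_\phi(\varepsilon)$.

Existing theory does not determine the complexity of this task. Nonconvex zeroth-order methods guarantee stationarity only [5], [6]. Continuous-action contextual bandits give global guarantees with one probe [7] or two [8], but their bounds are exponential in $N$. Recent work on network interference exploits linear and sparse effects [9]. Recovery of a ridge function from point queries [10] concerns one fixed weight vector. Here the weights change in every block, and $k\ll N$ probes cannot identify them. Our contributions are as follows.

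**Global Surrogates (Sections II and III).** From one batch of probes we construct a random function that is nearly unbiased for $f(p,H)$ at every allocation $p$, for all users at once. Cauchy perturbations let each receiver sample its interferers in proportion to their strength. The idea comes from stable sketches [11] and $\ell_1$ sampling in data streams [12], [13]. Our sampler works with any number of measurements, and through an unknown nonlinear rate law.

**Model-Free Learning (Section IV).** Under Assumption 1, $\mathrm{poly}(L/\varepsilon)\log N$ probes per block and $O(L^2\varepsilon^{-2}\log(N|\Theta|/\delta))$ blocks suffice (Theorem 6). This is the usual bound for empirical policy search when $f$ is known. Under Assumption 2, we obtain a bound for every $k\ge1$ (Theorem 7).

**A Matching Converse (Section V).** We hide a parity in the interference pattern of a Shannon network. Feldman, Perkins and Vempala [14] showed that such distributions are hard for oracles with a bounded number of outputs. Our probes return exact real numbers, and we handle them by an elimination and masking argument (Lemma 10). This gives the exponent $\ell^2/(\ell+k)$ up to constant factors (Theorem 12).

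Throughout, $N\ge2$, $\varepsilon\in(0,1/2]$ and $\ell=\log(1/\varepsilon)$. The positive constants $c,C$ may change from line to line. They are absolute under Assumption 1 and depend only on $(\varrho,L)$ under Assumption 2.

## II. Sampling via Cauchy Perturbations

Fix an integer $b\ge3$ and $\tau\in(0,1/4]$. Give each user $j$ an independent Poisson process $\Pi_j$ on $(0,\infty)\times\mathbb S^{b-1}$, with intensity equal to Lebesgue measure times the uniform distribution. Set
$$X_j=\sum_{(t,\omega)\in\Pi_j}\omega/t\ \in\mathbb R^b,$$
summed in increasing $t$. The part with $t>1$ is an $L^2$-bounded martingale, so the sum converges almost surely. It is the series representation of an isotropic Cauchy vector [17].

For a probability vector $w$, let $Y=\sum_jw_jX_j$. The map $t\mapsto t/w_j$ gives $\Pi_j$ rate $w_j$, and these rates sum to one. Hence $Y$ has the law of $X_1$, *whatever $w$ is*. Splitting the series at $t=1/R$ and applying Chebyshev's inequality to the tail gives
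$$\mathbb P(\|Y\|>R)\le 2/R. \tag{4}$$

Call a point $(t,\omega)\in\Pi_j$ a *candidate* if $t\le3$. We test whether a vector $y$ is long and aligned with $\omega$ using
$$\vartheta(y,\omega)=\tau\|y\|-\big\|y-\|y\|\omega\big\|,\qquad \psi(y,\omega)=\min\{1,(\vartheta(y,\omega)-1)_+\}.$$
Both functions are 3-Lipschitz in $y$. For $\omega$ uniform and independent of $Y$, put $\Psi(t)=\mathbb E\psi(Y+\omega/t,\omega)$ for $t\in(0,\infty]$. The number $\alpha=\int_0^3\Psi(t)\,dt$ depends only on $(b,\tau)$. Define
$$Z(p;y)=\frac1\alpha\min\Big\{1,\ \sum_jp_j\sum_{(t,\omega)\in\Pi_j,\ t\le3}\psi(y,\omega)\Big\}.$$

**Lemma 2 (Properties of $Z$).** *For every probability vector $w$, every $p\in[0,1]^N$ and every $y\in\mathbb R^b$,*
$$0\le Z(p;y)\le 22/\tau,\qquad |\mathbb EZ(p;Y)-\langle w,p\rangle|\le 200N^2(2\tau)^{b-2}.$$

*Proof of Lemma 2.* If $t\le\tau/11$ and $\|Y\|\le4$, then $\vartheta(Y+\omega/t,\omega)\ge\tau/t-4\tau-8\ge2$. By (4), $\Psi(t)\ge1/2$ for these $t$. Thus $\alpha\ge\tau/22$, which proves the first claim.

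A spherical cap of chordal radius $\rho\le1$ has measure at most $\rho^{b-1}$. If $t\ge3$ and $\psi(Y+\omega/t,\omega)>0$, then $\vartheta(Y,\omega)>0$, so $\omega$ is within $\tau$ of $Y/\|Y\|$. Hence $\Psi(t)\le\tau^{b-1}$ on $[3,\infty]$.

Mecke's formula [18] states that a Poisson process of intensity $\lambda$ satisfies $\mathbb E\sum_{x\in\Pi}\Phi(x,\Pi)=\int\mathbb E\Phi(x,\Pi\cup\{x\})\lambda(dx)$ for measurable $\Phi\ge0$. It yields
$$\mathbb E\sum_{(t,\omega)\in\Pi_j,\ t\le3}\psi(Y,\omega)=\int_0^3\Psi(t/w_j)\,dt\ \in\ \big[\alpha w_j,\ \alpha w_j+3\tau^{b-1}\big],$$
where we split the integral at $3w_j$.

It remains to account for the minimum in $Z$. Candidates with $\psi>0$ have directions pairwise within $2\tau$. The minimum therefore removes at most the number of candidate pairs whose directions are within $2\tau$. That number has mean at most $\frac12(3N)^2(2\tau)^{b-1}$. The two errors have opposite signs, so the bias is at most $(22/\tau)\cdot\frac92N^2(2\tau)^{b-1}\le200N^2(2\tau)^{b-2}$. ∎

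With $b$ of order $\log N$, the estimator is bounded by a constant. With fewer measurements, its magnitude is $N^{O(1/b)}$ at any fixed accuracy.

## III. Global Surrogates from a Single Block

**Definition 3 (Simulator).** An *$\varepsilon$-simulator of magnitude $B$* draws a batch of probes independently of $H$. From the answers it constructs a function $\hat f:[0,1]^N\to[-B,B]^N$ such that
$$\|\mathbb E\{\hat f(p)\mid H\}-f(p,H)\|_\infty\le\varepsilon\quad\text{for all }p\text{ and }H.$$

### A. Surrogate Construction

Fix $i$ and $H$, and write $r,w$ for $r^i(\cdot,\cdot;H),w^i(H)$. By Cauchy's estimates, Assumption 2 implies Assumption 1 with a larger $L$, so derivative bounds are available in both cases.

Choose nodes $z_1,\dots,z_m\in(0,1)$ and basis functions $h_1,\dots,h_m$, and let $M_a(u)=\int_0^uh_a$. Interpolating both terms in the identity $r(s,u)=r(s,s)+\int_s^u\partial_2r(s,t)\,dt$ gives
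$$\tilde r(s,u)=\sum_ah_a(s)\,r(z_a,z_a)+\sum_{a,a'}h_a(s)\,\partial_2r(z_a,z_{a'})\,[M_{a'}(u)-M_{a'}(s)]. \tag{5}$$
We use two designs. Each includes a function $\Phi_a$ that estimates $M_a(u)$ from $J$ independent estimates of $u$.

*Piecewise design (Assumption 1).* Split $[0,1]$ into $m$ equal cells, with indicators $h_a$ and midpoints $z_a$. Then $|\tilde r-r|\le2L/m$. Take
$$\tau=\tfrac14,\qquad \Phi_a=M_a\big(\min\{1,\tfrac1J\textstyle\sum_lZ_l\}\big),\qquad K=1,\qquad \nu=88/\sqrt J.$$

*Polynomial design (Assumption 2).* Let the $z_a$ be the $m$ Chebyshev zeros in $[0,1]$, and let the $h_a$ be their Lagrange polynomials. These satisfy $|h_a|\le2$ on $[0,1]$, so their coefficients have absolute sum at most $C^m$. By Bernstein's theorem [19], a function bounded and holomorphic on $\Omega_{\varrho/2}$ is approximated on $[0,1]$ to within $Ce^{-cm}$ by polynomials of degree below $m$. Interpolating one variable at a time gives $|\tilde r-r|\le Ce^{-cm}$. Writing $M_a(u)=\sum_{l=1}^m\beta_{al}u^l$, take
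$$J=m,\qquad \Phi_a=\sum_{l=1}^m\beta_{al}Z_1\cdots Z_l,\qquad K=C^m,\qquad \nu=0.$$

In both designs $|h_a|\le K$. Moreover, if $Z_1,\dots,Z_J\in[0,22/\tau]$ are i.i.d., $u\in[0,1]$ and $|\mathbb EZ_1-u|\le1$, then
$$|\mathbb E\Phi_a(Z_1,\dots,Z_J)-M_a(u)|\le K|\mathbb EZ_1-u|+\nu. \tag{6}$$
In the first design this follows from the variance of the sample mean. In the second, $\mathbb E\Phi_a=M_a(\mathbb EZ_1)$ exactly.

We now specify the probes. Draw $(a,a')$ uniformly from $\{1,\dots,m\}^2$. Put each user in a set $S$ of *listeners* independently with probability $q$, and let $v$ be the indicator vector of the other users. Let $p^0$ equal $z_a$ on $S$ and $z_{a'}$ elsewhere. Draw $J$ independent copies $(X^l,Z^l)$ of the objects of Section II. For a small $\mu>0$, probe at the $Jb+3$ points
$$z_a\mathbf 1,\qquad p^0,\qquad p^0+\mu v,\qquad p^0+\mu\,\big(v_jX^l_{j,e}\big)_{j\le N}\quad(l\le J,\ e\le b), \tag{7}$$
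each clipped to $[0,1]^N$.

For a listener $i$, put $D=[f^i(p^0+\mu v,H)-f^i(p^0,H)]/\mu$. Let $E^l\in\mathbb R^b$ collect the corresponding difference quotients for the $b$ probes of copy $l$. The surrogate is
$$\hat f^i(p)=m\,h_a(p_i)f^i(z_a\mathbf 1,H)+\frac{m^2}{q}\mathbf 1\{i\in S\}\,h_a(p_i)\,D\,\Big[\Phi_{a'}\big((Z^l(p;E^l/D))_{l\le J}\big)-M_{a'}(p_i)\Big], \tag{8}$$
with the second term set to zero if $D=0$. Dividing by $D$ removes the unknown slope of the rate law. The outer factor $D$ makes the sampler's output harmless where that slope is small, so no monotonicity is needed.

### B. Bias and Magnitude

**Lemma 4 (Properties of $\hat f$).**

*(i) Under Assumption 1, there is an $\varepsilon$-simulator with at most $(L/\varepsilon)^C\log N$ probes and magnitude at most $(L/\varepsilon)^C$.*

*(ii) Under Assumption 2, there is a constant $C_0\ge1$ such that, for every $k\ge C_0\ell$, there is an $\varepsilon$-simulator with at most $k$ probes and magnitude at most $\varepsilon^{-C}(N/\varepsilon)^{C\ell^2/k}$.*

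*Proof of Lemma 4.* A listener's own power is not perturbed, so $|D|\le L$. For every $\mu$, (8) is therefore bounded by
$$B=CLm^2/q\quad\text{(piecewise)},\qquad B=C^m\tau^{-m}/q\quad\text{(polynomial)}. \tag{9}$$

We first replace the difference quotients by their limits as $\mu\to0$. Write $w(S)=\sum_{j\in S}w_j$. Let $\bar w$ be $w$ conditioned on the complement of $S$, with $\bar w=w$ if $w(S)=1$. The limits are
$$D_0=(1-w(S))\,\partial_2r(z_a,\langle w,p^0\rangle),\qquad E^l_0=D_0Y^l,\qquad Y^l=\sum_j\bar w_jX^l_j.$$
Since $|\langle w,p^0\rangle-z_{a'}|\le w(S)$, we have
$$|D_0-\partial_2r(z_a,z_{a'})|\le2Lw(S).$$
Also $|\langle\bar w-w,p\rangle|\le w(S)$, and $\mathbb E\{w(S)\mid i\in S\}=q$ because $w_i=0$.

Suppose that $q\le1/2$ and
$$200N^2(2\tau)^{b-2}\le q. \tag{10}$$
Condition on $(a,a',S)$. Apply Lemma 2 to $\bar w$, and then (6) with $u=\langle w,p\rangle$. Averaging over $(a,a',S)$ and using $f^i(z_a\mathbf 1,H)=r(z_a,z_a)$, we find that the mean of the limiting estimator is within
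$$CLm^2K^2(q+\nu) \tag{11}$$
of $\tilde r(p_i,\langle w,p\rangle)$.

Next we restore a positive $\mu$. Let $R=40NJB/\varepsilon$. By (4) and Markov's inequality, outside an event of probability $5NJ/R$, every $\|X_j^l\|$ is at most $R$ and every copy has at most $R$ candidates. The exceptional event contributes at most $\varepsilon/4$ to the bias.

On its complement, no clipping occurs once $\mu R$ is below the distance from the nodes to $\{0,1\}$. Taylor's theorem gives $|D-D_0|\le L\mu$ and $\|E^l-D_0Y^l\|\le L\mu R^2$. Thus, if $D\ne0$,
$$|D|\,\|E^l/D-Y^l\|\le2L\mu R^2.$$
Each $Z^l(p;\cdot)$ is $(66R/\tau)$-Lipschitz on this event, and $\Phi_{a'}$ is bounded and Lipschitz on $[0,22/\tau]^J$. So (8) differs from its limit by at most $\mu$ times a quantity that depends only on $L$ and the design parameters. The same holds when $D=0$, because then $|D_0|\le L\mu$. Choose $\mu$ to make this difference at most $\varepsilon/4$.

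It remains to make $|\tilde r-r|$ and (11) each at most $\varepsilon/4$.

For (i), take $m=\lceil8L/\varepsilon\rceil$, $q=c(\varepsilon/L)^3$, $J=\lceil q^{-2}\rceil$ and $b=2+\lceil\log_2(200N^2/q)\rceil$. Then (10) holds, and (7) and (9) give the claim.

For (ii), take $m=\lceil C\ell\rceil\ge3$ and $q=\varepsilon^{C'}$, with $C$ and then $C'$ large enough. Choose $C_0$ so that $k\ge6m$, and put $b=\lfloor(k-3)/m\rfloor$. Then $b-2\ge k/(3m)$. The choice
$$\tau=\min\Big\{\tfrac14,\ \tfrac12\big(q/(200N^2)\big)^{1/(b-2)}\Big\}$$
satisfies (10), and $\tau^{-m}\le4^m(200N^2/q)^{3m^2/k}$. Substituting into (9) completes the proof. ∎

### C. A Single Probe

For $k<C_0\ell$ we use analytic continuation instead. Quasi-polynomial bounds for approximating one fixed analytic function appear in [15], and polynomial extrapolation is used for network experiments in [16].

**Lemma 5 (One-Probe Simulator).** *Under Assumption 2, one uniformly random probe gives an $\varepsilon$-simulator of magnitude $(CN)^{C\ell}$.*

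*Proof of Lemma 5.* Let $U$ be uniform on $[0,1]^N$. For fixed $i,p,H$, put
$$G(t)=\mathbb Ef^i(tp+(1-t)U,H).$$
Both arguments of $r^i$ are affine in $t$ with slope of modulus at most one, and they lie in $[0,1]$ when $t\in[0,1]$. Hence $G$ is holomorphic and bounded by $L$ on $\Omega_\varrho$. Also $G(1)=f^i(p,H)$.

Let $\zeta$ map $\Omega_\varrho$ conformally onto the unit disk, with $\zeta(0)=0$ and $\zeta'(0)>0$. By symmetry, $\zeta$ is real and increasing on $[0,1]$. Put $\lambda=\zeta(1)<1$ and $h=\zeta(1/N)\ge c/N$. For $0\le j<m$, let $y_j=jh/m$ and $t_j=\zeta^{-1}(y_j)\in[0,1/N)$. Let $\beta_j$ be the Lagrange weights for extrapolating from the $y_j$ to $\lambda$. Hermite's remainder formula, on circles of radius tending to one, gives
$$\Big|G(1)-\sum_j\beta_jG(t_j)\Big|\le\frac{L}{1-\lambda}\prod_j\frac{\lambda-y_j}{1-y_j}\le\frac{L\lambda^m}{1-\lambda}.$$
The weights satisfy
$$\sum_j|\beta_j|\le\sum_j\frac{(m/h)^{m-1}}{j!\,(m-1-j)!}\le(2e/h)^m.$$

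The point $t_jp+(1-t_j)U$ is uniform on a subcube $Q_j(p)\subseteq[0,1]^N$ of volume $(1-t_j)^N\ge1/4$. Therefore
$$\hat f^i(p)=f^i(U,H)\sum_j\beta_j(1-t_j)^{-N}\mathbf 1\{U\in Q_j(p)\}$$
has mean $\sum_j\beta_jG(t_j)$ and magnitude at most $4L(CN)^m$. Take $m=\lceil C\ell\rceil$. ∎

## IV. Model-Free Learning

A simulator can be evaluated at $\phi(H,\theta)$ for every $\theta$ after the block has ended. One set of probes thus evaluates the whole policy class.

> **Algorithm 1: Model-Free Global Policy Learning**
>
> **Input:** an $(\varepsilon/4)$-simulator and integers $T,n_0$.
>
> 1. In each block $t=1,\dots,T$, observe $H_t$ and run $n_0$ independent copies of the simulator. Let $\hat f_t$ be their average.
> 2. Set $\hat F(\theta)=T^{-1}\sum_t\hat f_t(\phi(H_t,\theta))$.
> 3. Maximize $g^o(x)$ over $\mathcal X\times\Theta$ subject to $x+\frac\varepsilon2\mathbf 1\le\hat F(\theta)$ and $g(x)\ge0$.
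>
> **Output:** the maximizer $\hat x$ and the policy $\phi(\cdot,\hat\theta)$.

Write $V=\log(4N|\Theta|/\delta)$.

**Theorem 6 (Logarithmic Probing Suffices).** *Under Assumption 1, Algorithm 1 is an $(\varepsilon,\delta)$-learner with batch probing and*
$$\boxed{k\le(L/\varepsilon)^C\log N,\qquad T=\lceil512L^2V/\varepsilon^2\rceil.}$$

*Proof of Theorem 6.* Suppose that
$$\max_\theta\|\hat F(\theta)-F(\theta)\|_\infty\le\varepsilon/2. \tag{12}$$
Then every feasible point of Step 3 is feasible for (1), and every feasible point of (2) is feasible in Step 3. So it suffices to prove (12).

Use the simulator of Lemma 4(i), of magnitude $B$, with $n_0=\lceil B^2\rceil$. Fix $i$ and $\theta$. Given the states, $\hat F^i(\theta)$ averages $Tn_0$ independent variables in $[-B,B]$. By Hoeffding's inequality, it is within $\varepsilon/8$ of its conditional mean, except with probability $2e^{-T\varepsilon^2/128}$.

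That conditional mean averages $T$ i.i.d. variables in $[-2L,2L]$. It is within $\varepsilon/8$ of its expectation, except with probability $2e^{-T\varepsilon^2/(512L^2)}$. The expectation is within $\varepsilon/4$ of $F^i(\theta)$. A union bound over $i$ and $\theta$ gives (12) with probability at least $1-\delta$. ∎

**Theorem 7 (Any Probing Budget).** *Under Assumption 2, for every $k\ge1$, Algorithm 1 is an $(\varepsilon,\delta)$-learner with at most $k$ batch probes per block and*
$$\boxed{T\le\varepsilon^{-C}\,(N/\varepsilon)^{C\ell^2/(\ell+k)}\,V.}$$

*Proof of Theorem 7.* Use Lemma 4(ii) when it applies at accuracy $\varepsilon/4$, and Lemma 5 otherwise. In either case, $B\le\varepsilon^{-C}(N/\varepsilon)^{C\ell^2/(\ell+k)}$. With $n_0=1$ and $T=\lceil32B^2V/\varepsilon^2\rceil$, Hoeffding's inequality and a union bound give (12). ∎

In particular, $\lceil\ell\log(N/\varepsilon)\rceil$ probes per block already give $T\le\varepsilon^{-C}V$.

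**Remark 8 (Neural Policies and the Variational Problem).** Under Assumption 1, $f(\cdot,H)$ is $2L$-Lipschitz in the maximum norm. Suppose $\theta$ ranges over a ball of radius $R$ in $\mathbb R^{N_\phi}$, and
$$\mathbb E\|\phi(H,\theta)-\phi(H,\theta')\|_\infty\le L_\phi\|\theta-\theta'\|_2.$$
Passing to a net with $\log|\Theta|\le N_\phi\log(1+4RLL_\phi/\varepsilon)$ costs each user at most another $\varepsilon$. Theorem 6 then uses $\tilde O(L^2N_\phi/\varepsilon^2)$ blocks. Known bounded services, such as power consumption, can be appended to $f$ and evaluated without probing.

Suppose further that $H$ is nonatomic, $g^o$ and $g$ are concave, and $\mathcal X$ is convex. Let $\mathscr P(t)$ be the value of (1) with the service constraints tightened by $t$, and assume feasibility at some $t_0>0$. Lyapunov's theorem makes the set of ergodic services convex [2], so $\mathscr P$ is concave. Let $t=\varepsilon+2L\eta\le t_0$. If the class contains a policy within $\eta$, in $\mathbb E\|\cdot\|_\infty$, of an optimal policy for $\mathscr P(t)$, then
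$$g^o(\hat x)\ge\mathscr P_\phi(\varepsilon)\ge\mathscr P(t)\ge\mathscr P(0)-\frac t{t_0}\big(\mathscr P(0)-\mathscr P(t_0)\big).$$
So the learned policy is exactly feasible and within $O(\varepsilon+\eta)$ of the optimum of (1).

## V. Fundamental Limits of Probing

### A. A Family of Shannon Networks

Fix integers $m\ge d\ge2$ and let $n=\lfloor(N-1)/2\rfloor$. The network has $n$ pairs of users, indexed by $\mathcal U=\{1,\dots,n\}\times\{\pm1\}$, and one *victim*. Any remaining user is isolated. All direct gains are 1. The two users of a pair interfere with each other with gain 2 and hear no one else.

The victim hears $d$ *signal slots* and $m$ *masking slots*. Slot $s$ holds a user $v_s\in\mathcal U$ and an independent amplitude $\xi_s$. The amplitude is uniform on $[0,1/d]$ for a signal slot and on $[0,1/m]$ for a masking slot. The victim's interference is
$$I(p)=\sum_s\xi_sp_{v_s}.$$
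Every realization is a 2-Shannon network. For now, the slots are redrawn in each block independently of $H$. The proof of Theorem 11 turns them into functions of $H$.

Under the null law $\mathbb P_0$, the $v_s$ are i.i.d. uniform. Let $A=((j_s,e_s))_{s\le d}$ list the users in the signal slots. For $\sigma\in\{\pm1\}^n$, put
$$\chi_\sigma(A)=\prod_{s\le d}e_s\sigma_{j_s},$$
and let $\mathbb P_\sigma$ have density $1+(-1)^d\chi_\sigma(A)$ with respect to $\mathbb P_0$. Since $d\ge2$, each $v_s$ is still uniform. Writing $o(z,\sigma)=\langle z,\sigma\rangle/n$, we have $\mathbb E_0\chi_z\chi_\sigma=o(z,\sigma)^d$.

Take $\mathcal X=[-1,1]^N$, $g\equiv0$, and the weighted sum rate
$$g^o(x)=\frac1{4n}\sum_{u\in\mathcal U}x_u+\frac1{18}x_{\rm victim}.$$
Let $W_\sigma(p)$ be the expected weighted sum rate of an allocation $p$ under $\mathbb P_\sigma$. For $z\in\{\pm1\}^n$, let $p^z$ give full power to the victim and to the users $(j,z_j)$, and zero power to the rest. Let $z(p)$ select a user of larger power in each pair.

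**Lemma 9 (Value of the Hidden Allocation).** *There are numbers $W_0$ and $\Delta\ge44^{-d}/72$, independent of $\sigma$, such that*
$$W_\sigma(p^z)=W_0+\Delta\,o(z,\sigma)^d\quad\text{for all }z,\qquad W_\sigma(p)\le W_\sigma(p^{z(p)})\quad\text{for all }p.$$

*Proof of Lemma 9.* At full power, the victim's rate is $R(I)=\log(2+I)-\log(1+I)$. On $[0,2]$, we have $|R'|\le1/2$ and
$$(-1)^dR^{(d)}(I)=(d-1)!\,\big[(1+I)^{-d}-(2+I)^{-d}\big]\ge d!\,4^{-d-1}.$$

Under $\mathbb P_0$, the signs $\eta_s=e_sz_{j_s}$ are i.i.d. uniform and independent of the $j_s$. We have
$$I(p^z)=I'+\sum_{s\le d}\xi_s\frac{1+\eta_s}2,\qquad \chi_\sigma(A)=\prod_{s\le d}\eta_s\prod_{s\le d}z_{j_s}\sigma_{j_s},$$
where the masking term $I'$ has a law that does not depend on $z$. The pair rates do not depend on $z$ either. The first claim therefore holds with
$$18\Delta=(-1)^d\,\mathbb E_0\Big\{R(I(p^z))\prod_{s\le d}\eta_s\Big\}=2^{-d}\,\mathbb E\int_0^{\xi_1}\!\!\cdots\!\int_0^{\xi_d}(-1)^dR^{(d)}\Big(I'+\sum_{s\le d}t_s\Big)dt.$$
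The right side is at least $2^{-d}(2d)^{-d}d!\,4^{-d-1}\ge(16e)^{-d}/4\ge44^{-d}/4$.

For the second claim, let a pair have powers $x\ge y$ and sum rate $\Sigma$. Direct expansion gives
$$2-e^{\Sigma}=\frac{(1-x)(1+2x)+y(1+3x-2y)}{(1+2x)(1+2y)}\ge\frac{(1-x)+y}9.$$
Hence $\log2-\Sigma\ge((1-x)+y)/18$.

Raising the victim's power to one cannot decrease $W_\sigma$. Now round all pairs, and let $\rho$ be the total $\ell_1$ change in their powers. The pairs gain at least $\rho/(72n)$ in the objective. Since $\sum_s\mathbb E\xi_s=1$ and each $v_s$ is uniform, the victim's expected rate falls by at most $\rho/(4n)$. This costs at most $\rho/(72n)$. ∎

By Hoeffding's inequality and a union bound, for large $n$ there is a set $\mathcal C$ of $n^d$ sign vectors with pairwise overlaps $|o|\le(4d\log n/n)^{1/2}$. Our policy class is the set of constant policies $\{p^\sigma:\sigma\in\mathcal C\}$.

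Bounding the top eigenvalue of the Gram matrix of $\{\chi_\sigma\}_{\sigma\in\mathcal C}$ by its largest absolute row sum gives, for every function $\rho(A)$,
$$\frac1{|\mathcal C|}\sum_{\sigma\in\mathcal C}(\mathbb E_0\chi_\sigma\rho)^2\le\gamma^2\,\mathbb E_0\rho^2,\qquad \gamma^2=n^{-d}+\Big(\frac{4d\log n}n\Big)^{d/2}. \tag{13}$$
For fixed $d$, $\gamma=N^{-d/4+o(1)}$.

### B. What $k$ Exact Probes Reveal

The answer to a probe $p$ is a known function of $p$ and $I(p)$, so we may give the learner $I(p)$ itself. The next lemma shows that each exact value effectively reveals the user in only one slot. Under batch probing, that slot is usually a masking slot.

**Lemma 10 (Information in One Block).** *Fix a deterministic rule for choosing $k$ probes in a block, and an integer $h\ge0$. Let $Q_\sigma$ and $Q_0$ be the laws of the $k$ answers under $\mathbb P_\sigma$ and $\mathbb P_0$. Then*
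$$\frac1{|\mathcal C|}\sum_{\sigma\in\mathcal C}\mathrm{TV}(Q_\sigma,Q_0)\le\beta+\gamma\sqrt\Lambda,\qquad \Lambda=(12m^2)^kN^h.$$
*For sequential probing one may take $h=k$ and $\beta=0$. For batch probing one may take any $h$ and $\beta=(dk/m)^{h+1}$.*

*Proof of Lemma 10.* Regard the probes $p_1,\dots,p_k$ as vectors indexed by $\mathcal U$. We perform Gaussian elimination on them, pivoting on slots. Ties are broken by an independent, uniformly random order of the slots.

At step $l$, subtract from $p_l$ a combination of the earlier reduced probes with nonzero pivots, so that the result $\tilde p_l$ vanishes at all earlier pivot users. Let $\pi_l$ be a slot maximizing $|\tilde p_l(v_s)|$, and set
$$\kappa_l=v_{\pi_l},\qquad u_l=I(\tilde p_l)/\tilde p_l(\kappa_l)\in[-2,2].$$
If the maximum is zero, then $I(\tilde p_l)=0$. In that case put $\pi_l=\kappa_l=0$, and let $u_l$ be an independent dummy amplitude, uniform on $[0,1]$.

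By induction, $\tilde p_l$ is a function of $(\kappa_{<l},u_{<l})$, and $I(p_l)$ is a function of $(\kappa_{\le l},u_{\le l})$. So the answers equal $\mathcal Y(\kappa,u)$ for a map $\mathcal Y$ that depends only on the probing rule. We extend $\mathcal Y$ by zero to arguments for which this recursion is undefined.

Fix the users $v$, the tie-breaking order and a possible pivot sequence $\pi$. We claim that, for every Borel set $E$,
$$\mathbb P(\text{pivots}=\pi,\ u\in E\mid v,\text{order})\le m^k\,\mathrm{Leb}(E\cap[-2,2]^k). \tag{14}$$
On the event that the pivots are $\pi$, every step with a nonzero pivot satisfies
$$u_l=\xi_{\pi_l}+\sum_{s\notin\{\pi_1,\dots,\pi_l\}}c_{ls}(u_{<l})\,\xi_s,\qquad c_{ls}=\tilde p_l(v_s)/\tilde p_l(\kappa_l).$$
Set $c_{ls}=0$ where it is undefined, and fix the non-pivot amplitudes. Replace $\xi_{\pi_1}$ by $u_1$, then $\xi_{\pi_2}$ by $u_2$, and so on, leaving dummy amplitudes unchanged. Each replacement translates one coordinate by a function of the other current coordinates, so it preserves Lebesgue measure. The $k$ pivot and dummy amplitudes have joint density at most $m^k$. This proves (14).

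The conditional law of the answers given $A$ is the same under $\mathbb P_0$ and every $\mathbb P_\sigma$. Write it as $K_A+K_A'$, where $K_A$ is the part on which at most $h$ pivots are signal slots.

To bound $K_A$, push (14) forward by $\mathcal Y$, sum over those pivot sequences, and average over the masking users and the order. There are at most $(d+m+1)^k\le(3m)^k$ sequences. The term for each sequence depends on $A$ only through at most $h$ users. Bound it by the sum over all values of those users, of which there are at most $N^h$. We obtain a measure $Q$, *independent of $A$*, with $K_A\le Q$ and total mass at most $(3m)^k(4m)^kN^h=\Lambda$.

Let $\rho_y(A)=(dK_A/dQ)(y)\in[0,1]$, and let $\beta$ bound the $\mathbb P_0$-probability that more than $h$ pivots are signal slots. Since $|\chi_\sigma|=1$,
$$\mathrm{TV}(Q_\sigma,Q_0)\le\beta+\int|\mathbb E_0\chi_\sigma\rho_y|\,Q(dy).$$
By (13) and Cauchy–Schwarz, the average of the integral over $\sigma$ is at most
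$$\gamma\int(\mathbb E_0\rho_y^2)^{1/2}Q(dy)\le\gamma\Big(\Lambda\int\mathbb E_0\rho_y\,Q(dy)\Big)^{1/2}\le\gamma\sqrt\Lambda.$$

If $h=k$, we may take $\beta=0$. Under batch probing, the pivots depend only on $v$ and the random order, and not on the amplitudes. Under $\mathbb P_0$ these are exchangeable across all $d+m$ slots. Given its size, which is at most $k$, the pivot set is therefore a uniformly random set of slots. It contains more than $h$ signal slots with probability at most $\binom d{h+1}(k/m)^{h+1}\le(dk/m)^{h+1}$. ∎

### C. The Minimax Exponent

**Theorem 11 (Converse).** *Fix $d\ge2$ and $\varepsilon\le44^{-d}/288$. For all large $N$, there are a weighted sum-rate objective and a class of at most $N^d$ constant policies such that every $(\varepsilon,1/3)$-learner for 2-Shannon networks needs*
$$T\ge(12d^2N)^{-k/2}\,N^{d/4-o(1)} \tag{15}$$
*blocks under sequential probing, and*
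$$T\ge\tfrac14\min\Big\{(dk)^{-d/4}N^{d^2/(64k)},\ 7^{-k}N^{d/16-o(1)}\Big\} \tag{16}$$
*blocks under batch probing. The $o(1)$ terms do not depend on $k$.*

*Proof of Theorem 11.* Use the objective and policy class of Section V-A, so that $\Delta\ge4\varepsilon$. Let $H$ be uniform on $[0,1]$. For an output policy $\hat p$, put
$$M_\sigma=\mathbb E_H\,o\big(z(\hat p(H)),\sigma\big)^d.$$

We first show that $M_\sigma\ge1/2$ with probability at least $2/3$ when the slots are redrawn from $\mathbb P_\sigma$ in every block. Split $[0,1]$ into $n_1$ equal cells and assign to each an independent draw from $\mathbb P_\sigma$. Every assignment is a 2-Shannon network whose gains are functions of $H$, so the learner succeeds on it with probability at least $2/3$.

Given the learner's randomness and observations, the draws in the unvisited cells remain independent with law $\mathbb P_\sigma$. At most $T$ cells are visited, and the objective is bounded. By Chebyshev's inequality, with probability tending to one as $n_1\to\infty$, the ergodic objective of $\hat p$ is within $\varepsilon/2$ of $\mathbb E_HW_\sigma(\hat p(H))$. Likewise, the ergodic objective of $p^\sigma$ is within $\varepsilon/2$ of $W_0+\Delta$.

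The weights in $g^o$ are nonnegative and sum to at most one. On success, $\hat p$ is therefore at most $\varepsilon$ worse than $p^\sigma$. Lemma 9 gives $\Delta M_\sigma\ge\Delta-2\varepsilon$, so $M_\sigma\ge1/2$. This experiment can be coupled with the redrawn one until some cell is visited twice, which has probability at most $T^2/n_1$. Letting $n_1\to\infty$ proves the claim.

Now run the learner with slots redrawn from $\mathbb P_0$. We have $M_\sigma=\mathbb E_0\chi_\sigma\rho$ for $\rho(A)=\mathbb E_H\chi_{z(\hat p(H))}(A)\in[-1,1]$. By (13), any output has $M_\sigma\ge1/2$ for at most a fraction $4\gamma^2$ of $\mathcal C$.

The total variation between the two full interactions is at most the sum, over blocks, of the $\mathbb P_0$-expected total variation between the conditional laws of that block's answers. Here we condition on the past, the current state and the learner's randomness. Their null law does not involve $\sigma$, so Lemma 10 applies inside each expectation. Thus
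$$\tfrac23\le4\gamma^2+T\big(\beta+\gamma\sqrt\Lambda\big).$$
For large $N$, it follows that $T\ge\frac12(\beta+\gamma\sqrt\Lambda)^{-1}$.

Taking $m=d$ and $h=k$ gives (15). For (16), we may assume $N^{d/(16k)}\ge dk$, since otherwise the bound is below one. Take $m=\lceil N^{d/(16k)}\rceil$ and $h=\lfloor d/4\rfloor$. Then
$$\beta\le(dk)^{d/4}N^{-d^2/(64k)},\qquad \Lambda\le48^kN^{3d/8},\qquad \gamma\sqrt\Lambda\le7^kN^{-d/16+o(1)},$$
which gives (16). ∎

To isolate the effect of network size, consider policy classes with $\log|\Theta|\le(\log N)^2$. With a known model and fixed $\varepsilon$, these need only $O(\log^2N)$ blocks. Let $T^\star(N,k,\varepsilon)$ be the least $T$ such that, for every such class and every design $(g^o,g,\mathcal X)$, there is an $(\varepsilon,1/3)$-learner using $T$ blocks of $k$ batch probes.

**Theorem 12 (Probe Complexity of Model-Free Learning).** *Consider either the $\Gamma$-Shannon networks with $\Gamma\ge2$, or all networks satisfying Assumption 2 with $\varrho\le1/8$ and $L\ge6$. There are constants $c,C,\varepsilon_0>0$, depending only on the class, such that for all $\varepsilon\le\varepsilon_0$ and $k\ge1$,*
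$$\boxed{c\,\frac{\ell^2}{\ell+k}\ \le\ \liminf_{N\to\infty}\frac{\log T^\star}{\log N}\ \le\ \limsup_{N\to\infty}\frac{\log T^\star}{\log N}\ \le\ C\,\frac{\ell^2}{\ell+k}.}$$
*The same bounds hold for sequential probing when $k\le c\ell$. For fixed $\varepsilon\le\varepsilon_0$, a batch size of $O(\log N)$ makes $T^\star$ polylogarithmic in $N$, and a batch size of $\Omega(\log N/\log\log N)$ is necessary for this.*

*Proof of Theorem 12.* The upper bounds are Theorems 6 and 7. Both network classes contain the 2-Shannon networks, so Theorem 11 applies with
$$d=\big\lfloor\log\big(1/(288\varepsilon)\big)/\log44\big\rfloor.$$
This is at least 2 and of order $\ell$ when $\varepsilon_0$ is small. The exponent in (16) is at least $d^2/(64(d+k))$. The exponent in (15) is at least $d/8$ when $k\le d/4$. Finally, if $k=o(\log N/\log\log N)$ along a subsequence, both terms in (16) exceed every power of $\log N$ along it. ∎

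## VI. Discussion

The algorithms of [1], [3] and [4] use at most three probes per fading state. By (15), they need $N^{\Omega(\log(1/\varepsilon))}$ blocks in the worst case to reach global optimality. The bound is information-theoretic and allows any output policy, so changing the architecture, stepsizes or smoothing cannot avoid it. The hard networks can also be read as networks with unobserved gains. In that reading, Lemma 9 shows that $p^\sigma$ is optimal among all policies.

The results have the following limits.

- **Computation.** We count probes. Step 3 of Algorithm 1 is a nonconvex search, and power control is NP-hard even with a known model [20]. On the event (12), however, every feasible point returned by a local solver is feasible for the true system.
- **Precision.** As in [1], probes are noiseless. Lemma 4 uses small perturbations and needs correspondingly precise measurements. The converse remains valid under independent measurement noise.
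- **Constants.** Signal and total interference levels are bounded independently of $N$. We have not optimized the constants or the powers of $1/\varepsilon$, and we do not determine how the exponent depends on $\Gamma$.
- **Remaining gaps.** The exponent for sequential probing with $k\gg\ell$ is open, as is the factor $\log\log N$ in the threshold batch size.

## VII. Conclusion

The cost of learning a globally optimal ergodic policy without a model is governed by the number of probes that fit in one fading block. In an $N$-user interference network, a batch of $k$ probes leads to a minimax complexity of $N^{\Theta(\ell^2/(\ell+k))}$ blocks. A constant budget gives quasi-polynomial complexity, and this cannot be improved. A budget logarithmic in $N$ recovers the sample bound of model-based policy search, although it is far too small to identify the channel.

## References

[1] D. S. Kalogerias, M. Eisen, G. J. Pappas, and A. Ribeiro, "Model-free learning of optimal ergodic policies in wireless systems," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1911.03988.

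[2] A. Ribeiro, "Optimal resource allocation in wireless communication and networking," *EURASIP J. Wireless Commun. Netw.*, 2012.

[3] M. Eisen, C. Zhang, L. F. O. Chamon, D. D. Lee, and A. Ribeiro, "Learning optimal resource allocations in wireless systems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] H. Hashmi and D. S. Kalogerias, "Model-free learning of optimal deterministic resource allocations in wireless systems via action-space exploration," arXiv:2108.10352, 2021.

[5] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[6] G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[7] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang, "Contextual bandits with continuous actions: Smoothing, zooming, and adapting," *J. Mach. Learn. Res.*, vol. 21, 2020.

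[8] K. Eldowa and P. Gaillard, "Contextual non-convex bandit optimization with two-point feedback," arXiv:2611.18965, 2026.

[9] X. Wang, H. Bastani, O. Bastani, and Z. Ren, "Learning to target with network interference," arXiv:2605.27794, 2026.

[10] A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian, and D. Picard, "Capturing ridge functions in high dimensions from point queries," *Constr. Approx.*, vol. 35, 2012.

[11] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, 2006.

[12] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

[13] R. Jayaram and D. P. Woodruff, "Perfect $L_p$ sampling in a data stream," in *Proc. FOCS*, 2018.

[14] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," in *Proc. STOC*, 2015.

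[15] J. Vybíral, "Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions," *J. Complexity*, vol. 30, 2014.

[16] M. Cortez, M. Eichhorn, and C. L. Yu, "Staggered rollout designs enable causal inference under interference without network knowledge," in *Proc. NeurIPS*, 2022.

[17] R. LePage, M. Woodroofe, and J. Zinn, "Convergence to a stable distribution via order statistics," *Ann. Probab.*, vol. 9, 1981.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[19] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[20] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.
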